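# THE SECRETARY PROBLEM WITH A RANK-DEPENDENT STOCHASTIC SIGNAL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A signal that arrives no later than the best item is known to lift the success probability in the secretary problem above $1/e$ throughout the α-power family. That result assumes that the signal is independent of the ranks once the best item's position is fixed. We remove this assumption. For every signal distribution and every $n$, we characterize the optimal guarantee and policy under arbitrary unknown dependence. For the α-power family we find a sharp threshold: the limiting guarantee exceeds $1/e$ if and only if $\alpha>1$. In particular, a uniform signal, worth $1/2$ under independence, can be worthless even when the dependence is known. Just above the threshold, the gain is $\exp(-\Theta(1/(\alpha-1)))$. For large α, the optimal failure probability is $(1+\log\alpha+o(1))/\alpha$, and a simple deterministic policy is optimal up to $O(\log^2\alpha/\alpha^3)$.

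## 1 INTRODUCTION

In the secretary problem, $n$ items arrive in uniformly random order and a policy tries to stop at the best one. The optimal success probability tends to $1/e$ (Lindley, 1961; Dynkin, 1963). Eberle & Lindermayr (2026) added a signal that has no content but never arrives after the best item, and solved the problem for α-power signals. Anonymous (2026), our starting point, gives the optimal policy for every known signal distribution.

These results require the signal to be independent of the relative order, given the position of the best item. A signal computed from the candidates themselves need not have this property. Anonymous (2026, Section 7 and Appendix F.2) identifies this limitation and gives a dependent uniform signal under which the otherwise optimal policy has vanishing success probability. The only guarantee proved there under dependence is the classic benchmark. This leaves a basic question: *When does the distribution of the signal time, with no further assumption, suffice to beat $1/e$?*

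We answer it as follows; Section 1.1 has the details.

- **Arbitrary signal distributions.** The optimal guarantee and policy are given by a linear program, which can be approximated by one of polynomial size.
- **A sharp threshold for α-power signals.** The limiting guarantee equals $1/e$ for all $\alpha\le1$ and is larger for all $\alpha>1$.
- **Rates at both ends.** We determine the order of the exponent of the gain as $\alpha\downarrow1$, and the guarantee up to $O(\log^2\alpha/\alpha^3)$ as $\alpha\to\infty$.

### 1.1 Model and detailed results

A time is a *record* if its item beats all earlier items. Let $H\subseteq[n]$ be the set of records, so the best item arrives at $I=\max H$. The relative ranks are independent and uniform, and $t\in H$ has probability $1/t$.

A *signal distribution* $q$ specifies a law $q_i$ on $[i]$ for each $i$. A *coupling* is any joint law of the uniformly random order and a time $S$ such that $\mathbb P[S=s\mid I=i]=q_i(s)$. A policy may randomize. It observes the relative ranks and the arrival of the signal. We may give it $S$ in advance, since no stop before $S$ wins and the policy can replay its earlier decisions at time $S$. We study

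$$\mathrm{ROB}_n(q):=\max_{\text{policies}}\ \min_{\text{couplings}}\ \mathbb P[\text{the policy stops at } I].$$

The *α-power* distribution has $\mathbb P[S\le s\mid I=i]=(s/i)^\alpha$, and we write $\mathrm{ROB}_n(\alpha)$ for its value. The policy $\mathcal A(T)$ accepts the first record at or after time $T$.

**The independent case.** For the conditionally independent coupling, Theorem 2 of Anonymous (2026) gives the limiting optimum

$$\mathrm{OPT}(\alpha)=\frac{\alpha+(1-\alpha)^{1+1/\alpha}}{\alpha+1}\quad(\alpha<1),\qquad \mathrm{OPT}(\alpha)=\frac{\alpha}{\alpha+1}\quad(\alpha\ge1),$$

with $\mathcal A(S)$ optimal for $\alpha\ge1$. We use this result only for comparison.

**Optimal policies under dependence (Section 2).** Theorem 1 characterizes $\mathrm{ROB}_n(q)$. Our main result, Theorem 2, describes $\mathrm{ROB}(\alpha):=\lim_n\mathrm{ROB}_n(\alpha)$. Table 1 lists some of its bounds. Corollary 3 carries the threshold over to separable distributions.

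*Table 1: Limiting success probabilities with and without the independence assumption.*

| α | 1 | 2 | 3 | 10 | 100 |
|---|---|---|---|---|---|
| $\mathrm{OPT}(\alpha)$ | 0.500 | 0.667 | 0.750 | 0.909 | 0.990 |
| Previous guarantee under dependence | $1/e$ | $1/e$ | $1/e$ | $1/e$ | $1/e$ |
| $\mathrm{ROB}(\alpha)\ge$ | $1/e$ | 0.387 | 0.466 | 0.720 | 0.946 |
| $\mathrm{ROB}(\alpha)\le$ | $1/e$ | 0.500 | 0.578 | 0.775 | 0.955 |

**Worst-case couplings (Section 3).** Our upper bounds hold even for policies that know the coupling. The example of Anonymous (2026) does not give such a bound: it almost always puts the signal on the penultimate record, so a policy that skips one record almost always wins. We instead let a sequence of records *inherit* the signal law of one of its prefixes.

**Further related work.** Linear programs for secretary problems go back to Buchbinder et al. (2014). Dütting et al. (2024) use them for advice whose joint law with the ranks is known. Balkanski et al. (2026) index the variables by histories to treat predictions that are either correct or arbitrary. Theorem 1 combines such variables with transportation duality. Fixing marginals and letting an adversary choose the dependence follows Carroll (2017). Kleer & Noordenbos (2025) take a similar view of optimal stopping when only the law of the maximum value is known. The Poisson model of records is standard (see Gnedin, 2006), and our marking rule is the classical type I counter (Feller, 1948). Lemma 5 is a form of weak duality for optimal stopping, related to the martingale bounds of Rogers (2002) and Haugh & Kogan (2004).

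## 2 RANK-DEPENDENT SIGNALS: OPTIMAL POLICIES

### 2.1 The α-power family: warm-up

Fix $\alpha>1$. Given $I=i\ge2$, the penultimate record $J$ is uniform on $[i-1]$, and $\mathcal A(T)$ wins exactly when $J<T\le I$.

**Two thresholds.** Fix $\delta\in(0,1/e]$. Use the threshold $\lceil\delta n/e\rceil$ if $S\le\delta n$, and $\lceil n/e\rceil$ otherwise. Since $S\le I$, this policy wins on the two disjoint events

$$\{J<\lceil\delta n/e\rceil\le I\le\delta n\}\qquad\text{and}\qquad\{J<\lceil n/e\rceil\le I\}\setminus\{S\le\delta n\}.$$

The first has probability $\delta/e+o(1)$. Under every coupling, the second has probability at least

$$\frac1e-\int_{1/e}^1\Big(\frac\delta y\Big)^\alpha dy-o(1)=\frac1e-c_\alpha\delta^\alpha-o(1),\qquad c_\alpha:=\frac{e^{\alpha-1}-1}{\alpha-1}.$$

Take $\delta=(e\alpha c_\alpha)^{-1/(\alpha-1)}$, which is at most $1/e$ because $\alpha c_\alpha\ge e^{\alpha-1}$. This gives

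$$\liminf_n\mathrm{ROB}_n(\alpha)\ge\frac1e+\Gamma(\alpha),\qquad\Gamma(\alpha):=\frac{\alpha-1}{e\alpha}\,(e\alpha c_\alpha)^{-1/(\alpha-1)}>0.\tag{1}$$

**Dead time.** Fix $d>0$. *Mark* time 1, and afterwards mark each record whose time exceeds $e^d$ times the last marked time. The policy $\mathcal D(d)$ accepts the first marked record at or after $S$. It does not need to know $n$.

If $I$ is marked and $S\ge e^{-d}I$, then all earlier marks precede $S$, so the policy wins. Lemma 9 in the appendix shows that $I$ is marked with probability $1/(1+d)+o(1)$. Hence, for every signal distribution and every coupling,

$$\mathbb P[\mathcal D(d)\text{ wins}]\ge\frac1{1+d}-\mathbb P[S<e^{-d}I]-o(1).$$

For α-power signals it follows that

$$\liminf_n\mathrm{ROB}_n(\alpha)\ge L(\alpha):=\max_{d>0}\Big(\frac1{1+d}-e^{-\alpha d}\Big).\tag{2}$$

**Comparison with $\mathcal A(S)$.** The policy $\mathcal A(S)$ loses when $S=J$. Coupling $S$ and $J$ maximally given $I$ therefore limits its success to their total variation distance. This distance tends to $\max_{d>0}(e^{-d}-e^{-\alpha d})$, which is less than $L(\alpha)$. So under dependence, $\mathcal A(S)$ is asymptotically suboptimal for every $\alpha>1$.

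### 2.2 Arbitrary signal distributions

For $h\subseteq[n]$ containing 1, let $p(h):=\mathbb P[H=h]=\frac1n\prod_{t\in h\setminus\{1\}}\frac1{t-1}$. Write $h'\preceq h$ if $h'$ is a nonempty initial segment of $h$. In the following program, $\psi$ and $\varphi$ are free variables, and $w(h,s)=0$ for $s>\max h$.

$$\begin{aligned}\max\quad&\sum_hp(h)\psi(h)+\frac1n\sum_{s\le i}q_i(s)\varphi(i,s)\\ \text{s.t.}\quad&\psi(h)+\varphi(\max h,s)\le w(h,s),\\&\sum_{h'\preceq h}w(h',s)\le1,\qquad w(h,s)\ge0\qquad\text{for all }h\text{ and }s\le\max h.\end{aligned}\tag{LP}$$

**Theorem 1.** *For every $n$ and $q$, the value of (LP) is $\mathrm{ROB}_n(q)$. Given an optimal solution, an optimal policy stops at a record, with current record set $h$ and signal $s$, with probability*

$$\frac{w(h,s)}{1-\sum_{h'\prec h}w(h',s)}\qquad(0/0:=0).$$

*There is a single coupling under which no policy exceeds $\mathrm{ROB}_n(q)$. For $\varepsilon\in(0,1/2)$, a linear program of size $n^{O(\log(1/\varepsilon))}$ yields a policy that guarantees $\mathrm{ROB}_n(q)-2\varepsilon$.*

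The proof, in Appendix A.1, uses standard duality. If the coupling is fixed to be the independent one, optimizing over the same variables $w$ is the problem solved by Theorem 1 of Anonymous (2026).

### 2.3 Success probabilities for the α-power family

The warm-up needed $\alpha>1$. Our main result shows that every policy needs it, and that the dead-time policy is very nearly optimal for late signals.

**Theorem 2.** *For every $\alpha>0$, the limit $\mathrm{ROB}(\alpha)=\lim_n\mathrm{ROB}_n(\alpha)$ exists. It exceeds $1/e$ if and only if $\alpha>1$. More precisely:*

1. *For $0<\alpha\le1$, we have $1/e\le\mathrm{ROB}_n(\alpha)\le1/e+O(\log n/n)$.*
2. *For $\alpha>1$,*
$$\max\{1/e+\Gamma(\alpha),\,L(\alpha)\}\le\mathrm{ROB}(\alpha)\le\alpha^{-1/(\alpha-1)}.$$
3. *As $\alpha\downarrow1$, we have $\mathrm{ROB}(\alpha)=1/e+\exp(-\Theta(1/(\alpha-1)))$.*
4. *As $\alpha\to\infty$,*
$$\mathrm{ROB}(\alpha)=L(\alpha)+O\Big(\frac{\log^2\alpha}{\alpha^3}\Big)=1-\frac{1+\log\alpha}{\alpha}+O\Big(\frac{\log^2\alpha}{\alpha^2}\Big).$$

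For large α, dependence thus multiplies the optimal failure probability by $1+\log\alpha+o(1)$. A comparison argument (Lemma 10) extends the threshold beyond the α-power family.

**Corollary 3.** *Let $q_i(s)=a_s/A_i$ for $s\le i$, where $a_s>0$ and $A_i=\sum_{s\le i}a_s$. If $A_i/i$ is nonincreasing, then $\mathrm{ROB}_n(q)=1/e+O(\log n/n)$. If $A_i/i^\alpha$ is nondecreasing for a fixed $\alpha>1$, then $\mathrm{ROB}_n(q)\ge1/e+\Gamma(\alpha)-o(1)$.*

## 3 RANK-DEPENDENT SIGNALS: WORST-CASE COUPLINGS

### 3.1 The Poisson limit and inherited signals

Let $\Pi$ be a unit-rate Poisson process on $(-\infty,0]$, with last point $X$. Call $\{x:\lceil ne^x\rceil=t\}$ *cell* $t$. The cells are occupied independently, cell $t$ with probability $1/t$. The set of occupied cells therefore has the law of $H$.

A *history* $h$ is a realization of $\Pi$. Its last point is $x(h)$, and deleting that point gives the history $h^-$. Discarding a null set, we assume that every history has arbitrarily long gaps. Put

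$$Q_x(dz):=\alpha e^{\alpha(z-x)}\mathbb 1\{z\le x\}\,dz.$$

A *continuous coupling* assigns to each history $h$ a probability measure $\sigma_h$, the law of the signal $Z$ given $\Pi=h$, such that $\mathbb E[\sigma_\Pi\mid X=x]=Q_x$.

A *continuous policy* is a measurable function $w\ge0$ with $\sum_{h'\preceq h}w(h',z)\le1$. Here $w(h,z)$ is the probability of stopping at the last point of $h$ when the signal is $z$. The policy wins with probability $\mathbb E\,w(\Pi,Z)$. Let $V(\alpha)$ be the infimum, over continuous couplings, of the supremum of this probability over policies.

**Lemma 4.** $|\mathrm{ROB}_n(\alpha)-V(\alpha)|=O_\alpha(\log n/n)$.

The proof is a rounding argument (Appendix B.1). All our upper bounds come from the next lemma. We write $|\mu|$ for the mass of a nonnegative measure $\mu$.

**Lemma 5 (Inheritance).** *Fix a continuous coupling. For each history $h$, choose measurably a proper prefix $\hat h$ and a measure $0\le\iota_h\le\sigma_h$. Suppose that every measurable $r\ge0$ satisfies*

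$$\mathbb E\int r(\hat\Pi,z)\,\iota_\Pi(dz)\le\mathbb E\int r(\Pi,z)\,\sigma_\Pi(dz).\tag{3}$$

*Then no policy wins with probability above $1-\mathbb E|\iota_\Pi|$. When $\hat h=h^-$, condition (3) follows from*

$$\int_{x(h)}^0\iota_{h\cup\{y\}}\,dy\le\sigma_h\qquad\text{for all }h.\tag{4}$$

*Proof.* Given a policy, let $r(h,z)=1-\sum_{h'\preceq h}w(h',z)$ be its probability of rejecting all of $h$. Then $w(h,z)+r(h,z)=r(h^-,z)\le r(\hat h,z)\le1$. Splitting $\sigma_h$ into $\iota_h$ and the remainder gives

$$\int\big(w(h,z)+r(h,z)\big)\,\sigma_h(dz)\le1-|\iota_h|+\int r(\hat h,z)\,\iota_h(dz).$$

Taking expectations and applying (3) proves the bound.

The last two points of $\Pi$ have joint density $e^ye^{-(y-x)}=e^x$ at $x<y\le 0$. This is also the density of $X$ at $x$, and in both cases the points before $x$ form a Poisson process. Thus $\mathbb E f(\Pi^-,X)=\mathbb E\int_X^0f(\Pi,y)\,dy$ for every $f\ge0$, and (4) implies (3). □

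### 3.2 A uniform signal can be worthless

Let $\kappa(x,y)\in[0,1]$ vanish for $y-x>2$. We let a point $y$ inherit the signal of the preceding point $x$ with probability $\kappa(x,y)$, and otherwise draw a fresh signal from a law $F_y$. That is,

$$\iota_{h\cup\{y\}}=\kappa(x,y)\,\sigma_h,\qquad\sigma_{h\cup\{y\}}=\iota_{h\cup\{y\}}+(1-\kappa(x,y))\,F_y,\qquad x=x(h).\tag{5}$$

The recursion stops at a gap longer than 2, so $\sigma_h$ is well defined.

We now choose $F_y$ to obtain the correct marginals. For $x<y$,

$$Q_x=e^{\alpha(y-x)}Q_y\quad\text{on }(-\infty,x].\tag{6}$$

Consequently,

$$\int_{-\infty}^ye^{-(y-x)}\kappa(x,y)\,Q_x\,dx=\Lambda(y,\cdot)\,Q_y,\qquad\Lambda(y,z):=\int_z^y\kappa(x,y)e^{(\alpha-1)(y-x)}dx.$$

Suppose that $\Lambda\le1$. Then $(1-\Lambda(y,\cdot))Q_y$ is a nonnegative measure. Its mass is $1-\int_{-\infty}^y e^{-(y-x)}\kappa(x,y)\,dx\ge e^{-2}$, the probability of a fresh draw at $y$. Let $F_y$ be its normalization. The averages $\bar\sigma_y:=\mathbb E[\sigma_\Pi\mid X=y]$ then satisfy

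$$\bar\sigma_y-Q_y=\int_{-\infty}^ye^{-(y-x)}\kappa(x,y)\,(\bar\sigma_x-Q_x)\,dx.\tag{7}$$

Hence $\sup_y\|\bar\sigma_y-Q_y\|_{\rm TV}$ is at most $1-e^{-2}$ times itself, and so it is zero. Thus (5) defines a continuous coupling.

**Proposition 6.** *We have $V(1)\le1/e$, and $V(\alpha)\le\alpha^{-1/(\alpha-1)}$ for $\alpha>1$.*

*Proof.* Let $\ell=\log\alpha/(\alpha-1)$, with $\ell=1$ for $\alpha=1$, and take $\kappa(x,y)=\mathbb 1\{y-x\le\ell\}$. Then $\Lambda\le\int_0^\ell e^{(\alpha-1)g}dg=1$. Condition (4) holds because $\ell\le1$. By Lemma 5, the success probability is at most the probability that the last gap exceeds $\ell$, which is $e^{-\ell}$. □

For $\alpha=1$, the coupling has a short description on the original time scale. Walk backwards from the best item through the records, for as long as consecutive record times differ by a factor of at most $e$. Multiply the time reached by an independent factor with density $e(1+\log u)$ on $[1/e,1]$. In the limit, the result is uniform on $[0,I]$ given $I$, yet no policy gains from seeing it.

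### 3.3 Signals near the threshold and very late signals

Two refinements, proved in Appendices B.2 and B.3, give the remaining upper bounds.

**Proposition 7.** *There is a constant $c_0>0$ such that $V(1+\varepsilon)\le1/e+e^{-c_0/\varepsilon}$ for $0<\varepsilon\le c_0$.*

Here inheritance over all gaps up to 1 would violate $\Lambda\le1$ by $O(\varepsilon)$. We postpone this excess over a period of length $\Theta(1/\varepsilon)$, and absorb it near the end by reweighting inherited signals towards later times.

**Proposition 8.** *For sufficiently large α and $d=\log\alpha/(\alpha-3)$,*

$$V(\alpha)\le\frac1{1+d}-e^{-\alpha d}+\frac{16d^2}{\alpha}+\frac1{\alpha^3}.$$

Here signals are inherited from the preceding *marked* point.

*Proof of Theorem 2.* By Lemma 4, the limit exists and equals $V(\alpha)$.

For part 1, the classic policy guarantees $1/e$. Lemma 10 gives $\mathrm{ROB}_n(\alpha)\le\mathrm{ROB}_n(1)$, and Lemma 4 and Proposition 6 bound the latter.

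Part 2 combines (1), (2) and Proposition 6. Part 3 follows from Proposition 7 and $\Gamma(1+\varepsilon)=\Theta(\varepsilon e^{-1/\varepsilon})$.

The first equality in part 4 follows from (2) and Proposition 8. For the second, taking $d=\log\alpha/\alpha$ in (2) gives $L(\alpha)\ge1-(1+\log\alpha)/\alpha$. The bound in Proposition 8 expands to $1-(1+\log\alpha)/\alpha+O(\log^2\alpha/\alpha^2)$. □

## 4 DISCUSSION AND LIMITATIONS

For $\alpha\le1$, the whole asymptotic advantage of an α-power signal rests on assumptions about its dependence on the ranks. For $\alpha>1$, part of the advantage survives every coupling.

We do not obtain a closed form for $\mathrm{ROB}(\alpha)$ at a fixed $\alpha>1$, although Theorem 1 and Lemma 4 determine it to any accuracy. The constants in the exponent in part 3 of Theorem 2 are far apart, and we have not optimized them. Whether $\mathrm{ROB}_n(q)$ can be computed exactly in polynomial time is left open. Throughout, we assume that $q$ is known and that $S\le I$.

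## A OMITTED PROOFS FROM SECTION 2

### A.1 Arbitrary distributions

*Proof of Theorem 1.*

**Step 1: Policies that use only records and the signal.** For such a policy, let $w(h,s)$ be its probability of stopping at $\max h$ when the records up to that time are $h$ and the signal is $s$. These probabilities satisfy the last line of (LP). Conversely, the rule in the theorem realizes every $w$ satisfying that line. If $\pi$ is the law of $(H,S)$, the policy wins with probability $\sum_{h,s}\pi(h,s)w(h,s)$.

The possible laws $\pi$ are the nonnegative arrays supported on $s\le\max h$ with

$$\sum_s\pi(h,s)=p(h),\qquad\sum_{h:\max h=i}\pi(h,s)=\frac{q_i(s)}n.$$

Each such array arises from a coupling, by drawing $S$ using only $H$ and fresh randomness. For fixed $w$, minimizing over $\pi$ is a linear program with dual variables $\psi$ and $\varphi$. Hence (LP) has value $v=\max_w\min_\pi\sum\pi w$, and the stated policy guarantees $v$.

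**Step 2: Other ranks do not help.** The minimax theorem gives a law $\pi^*$ against which every $w$ earns at most $v$. Realize it as in Step 1. Given $(H,S)$, the relative ranks at the non-record times $t$ are then independent and uniform on $\{2,\dots,t\}$. A policy can generate them internally. So no policy exceeds $v$ under this coupling, and $v=\mathrm{ROB}_n(q)$.

**Step 3: A smaller program.** Let $k=\lfloor\varepsilon n\rfloor$, $H'=H\setminus[k]$ and $m=\lceil2\log_2(1/\varepsilon)\rceil$. We have $\mathbb P[H'=\emptyset]\le\varepsilon$ and $\mathbb E\,2^{|H'|}=(n+1)/(k+1)\le2/\varepsilon$. By Markov's inequality, the event $\mathcal E=\{1\le|H'|\le m\}$ has probability at least $1-2\varepsilon$.

Let $Y=(I,H')$ on $\mathcal E$, and $Y=(I,*)$ otherwise. Apply Step 1 to laws of $(Y,S)$, and to policies that use only $S$ and the records after $k$ and stop only among the first $m$ of those records. This gives a program of size $n^{O(m)}$. Its policy guarantees its value $v'$ under every coupling.

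Now take a minimax law of $(Y,S)$, and draw $S$ using only $Y$. On $\mathcal E$, the variable $Y$ is a function of $H'$. The first $k$ ranks and the later non-record ranks can therefore be simulated as in Step 2. Every policy thus satisfies $\mathbb P[\text{win},\mathcal E]\le v'$, which gives $\mathrm{ROB}_n(q)\le v'+2\varepsilon$. □

### A.2 Marked records and separable distributions

In the Poisson model of Section 3.1, mark a point $x$ if $[x-d,x)$ contains no marked point. This is well defined, because a point that follows a gap longer than $d$ is always marked. Let $G$ be the distance from $X$ to the last marked point strictly before it. Then $X$ is marked exactly when $G>d$.

**Lemma 9.** *The variable $G$ is independent of $X$ and has density $\gamma(g)=e^{-(g-d)^+}/(1+d)$ on $(0,\infty)$. In the discrete model, $\mathbb P[I\text{ is marked}]\to1/(1+d)$.*

*Proof.* Given $X$, the earlier points form a Poisson process. So $G$ is independent of $X$, and is distributed as the distance from a fixed time to the preceding mark. Let $a=\mathbb P[G>d]$. Marked points have intensity $a$, and the distance from one mark to the next is $d$ plus a unit exponential. Thus $G$ has density $ae^{-(g-d)^+}$. Normalizing gives $a=1/(1+d)$.

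Consider the finitely many points from the left end of the last gap longer than $d$ up to $X$. Almost surely, no two are at distance exactly $d$. For large $n$ they occupy distinct cells, and rounding changes no comparison of their distances with $d$. The two marking rules then agree after that gap. Bounded convergence finishes the proof. □

**Lemma 10.** *Let $q$ and $q'$ be separable as in Corollary 3, with cumulative weights $A_i$ and $A'_i$. If $\rho_i=A_i/A'_i$ is nondecreasing, then $\mathrm{ROB}_n(q')\le\mathrm{ROB}_n(q)$.*

*Proof.* Given $S=s$, draw $S'\in[s]$ with $\mathbb P[S'\le u\mid S=s]=A'_u(\rho_s-\rho_{s-1})/a_s$ for $1\le u<s$. This is a valid distribution, since $0\le A'_{s-1}(\rho_s-\rho_{s-1})\le a_s$. For $u\le i$,

$$\mathbb P[S'\le u\mid I=i]=\frac{A_u+A'_u(\rho_i-\rho_u)}{A_i}=\frac{A'_u}{A'_i}.$$

So every coupling for $q$ yields a coupling for $q'$, and we can run an optimal policy for $q'$ on $S'$. □

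Corollary 3 follows from Theorem 2 by comparing with the cumulative weights $i$ and $i^\alpha$.

## B OMITTED PROOFS FROM SECTION 3

### B.1 The Poisson limit

*Proof of Lemma 4.* Put $I=\lceil ne^X\rceil$ and $\bar X=\log(I/n)$. If $Z'$ has law $Q_{\bar X}$ given $X$, then $\lceil ne^{Z'}\rceil$ is exactly an α-power signal. For $I\ge2$, the total variation distance between $Q_X$ and $Q_{\bar X}$ is $1-e^{-\alpha(\bar X-X)}\le\alpha/(I-1)$. Its expectation $\delta_n$ is therefore $O_\alpha(\log n/n)$. By maximal coupling given $X$, a signal with either conditional law can be converted into one with the other, changing it with probability $\delta_n$.

**Upper bound on $\mathrm{ROB}_n$.** Take a continuous coupling and convert $Z$ to $Z'$. Set $S=\lceil ne^{Z'}\rceil$, let $H$ be the occupied cells, and draw the non-record ranks independently. This is a discrete coupling.

A continuous policy can simulate any discrete policy on the signal $\lceil ne^Z\rceil$, stopping at the first point of the chosen cell $t\ge2$. It reproduces a win unless $Z\ne Z'$, or $I=1$, or cell $I$ has several points. Given $I=i\ge2$, the last event has probability at most $1/(i-1)$. Hence $\mathrm{ROB}_n(\alpha)\le V(\alpha)+O_\alpha(\log n/n)$.

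**Lower bound on $\mathrm{ROB}_n$.** Take the worst-case coupling from Theorem 1. Fill each cell in $H$ independently with a Poisson process conditioned to be nonempty. Draw $Z'$ in cell $S$ with density proportional to $e^{\alpha z}$. This produces $\Pi$ together with a signal of conditional law $Q_{\bar X}$.

A discrete policy can carry out these draws online. So no continuous policy exceeds $\mathrm{ROB}_n(\alpha)$ on $(\Pi,Z')$. Converting $Z'$ to $Z$ gives $V(\alpha)\le\mathrm{ROB}_n(\alpha)+\delta_n$. □

### B.2 Signals near the threshold

*Proof of Proposition 7.* Set

$$c=\frac{3}{16\cdot81\cdot64},\qquad\eta=\frac c8,\qquad c_0=\frac{\eta^2}4.$$

Let $\alpha=1+\varepsilon$ with $0<\varepsilon\le c_0$, and let $K=c_0/\varepsilon\ge1$. Note that $\eta\le1/16$ and $e^{2\varepsilon}\le64/63$.

**Step 1: The inheritance probabilities.** Let $b$ be the continuous tent function that vanishes outside $(-K-\frac14,-\frac18)$ and has its peak at $b(-\frac14)=\frac12$. Its two slopes are $1/(2K)=2\varepsilon/\eta^2$ and $-4$. For $y>-K$, put

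$$\kappa(x,y)=\begin{cases}1,&y-x\le1-\eta,\\1-b(x+1),&1-\eta<y-x\le1,\\b(x+1),&1<y-x\le1+\eta,\\0,&y-x>1+\eta.\end{cases}$$

For $y\le-K$, put $\kappa(x,y)=0$.

Without this cutoff we would have $\int_x^0\kappa(x,y)\,dy=\min\{1,-x\}$, because $b(x+1)>0$ implies $x+1+\eta<0$. The cutoff matters only when $X\le-K$. Therefore $\int_x^0\kappa(x,y)\,dy\le1$, and

$$\mathbb E\,\kappa(x(\Pi^-),X)\ge\int_{-\infty}^0e^x\min\{1,-x\}\,dx-e^{-K}=1-\frac1e-e^{-K}.\tag{8}$$

For $y>-K$ we also have

$$\int_{-\infty}^y\kappa(x,y)\,dx=1-\int_0^\eta\big(b(y+v)-b(y-v)\big)\,dv.$$

This equals $1-2\varepsilon$ when $y\le-3/8$, and it is always at most $1+4\eta^2$. Thus $\Lambda(y,z)\le e^{2\varepsilon}(1-2\varepsilon)\le1$ for $y\le-3/8$. For all $z\le y$,

$$\Lambda(y,z)\le e^{2\varepsilon}\min\{1+4\eta^2,\ y-z\}.\tag{9}$$

For histories ending at or before $-3/8$, define $\sigma_h$ and $\iota_h$ by (5). By (7), their marginals are correct.

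**Step 2: Reweighting near the end.** Let $B=(-\frac34,-\frac38]$ and $\zeta=-\frac78$. For $x(h)\in B$, define

$$m_h=\sigma_h((\zeta,0]),\qquad\Delta_h(dz)=\big(\mathbb 1\{z>\zeta\}-m_h\big)\,\sigma_h(dz).$$

The signed measure $\Delta_h$ has total mass zero, and $-\sigma_h\le\Delta_h\le\sigma_h$.

For $y>-3/8$, we use (5) with one change. If $x(h)\in B$, in which case $\kappa(x(h),y)=1$, we set

$$\iota_{h\cup\{y\}}=\sigma_h+\tfrac18\Delta_h.$$

The inherited mass is unchanged. Condition (4) still holds, since for $x(h)\in B$ its left side is at most $\frac34\cdot\frac98\,\sigma_h$.

It remains to choose $F_y$ for $y>-3/8$. Put

$$M_y=\Lambda(y,\cdot)\,Q_y+\frac18\int_Be^{-(y-x)}\,\mathbb E[\Delta_\Pi\mid X=x]\,dx.$$

Steps 3 and 4 show that $M_y\le Q_y$, so we may let $F_y$ be the normalization of $Q_y-M_y$. The added term has mass zero, so (7) holds as before and we obtain a continuous coupling. Lemma 5 and (8) then give $V(\alpha)\le1/e+e^{-K}$, as claimed.

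**Step 3: Signals after $\zeta$.** For $x\in B$ we have $\mathbb E[\Delta_\Pi\mid X=x]\le Q_x$ and $\kappa(x,y)=1$. So on $(\zeta,0]$, inequality (9) gives

$$M_y\le\tfrac98\,\Lambda(y,\cdot)\,Q_y\le\tfrac98\cdot\tfrac78\,e^{2\varepsilon}Q_y\le Q_y.$$

**Step 4: Signals up to $\zeta$.** On $(-\infty,\zeta]$ we have $\Delta_h=-m_h\sigma_h$. Let $x=x(h)\in B$. By (9),

$$F_x\ge(1-\Lambda(x,\cdot))\,Q_x\ge\tfrac19Q_x\quad\text{on }[x-\tfrac78,x].$$

Since $x-\frac18>\zeta$, it follows that $F_x((\zeta,0])\ge(1-e^{-1/8})/9\ge1/81$. Write $\kappa$ for $\kappa(x(h^-),x)$. Then (5) gives $m_h\ge(1-\kappa)/81$, and hence

$$81\,m_h\sigma_h\ge\kappa(1-\kappa)\,\sigma_{h^-}+(1-\kappa)^2F_x.\tag{10}$$

We use one term of (10) for each of two ranges of signals.

- Let $x\in(-\frac12,-\frac38]$. If the last gap $g$ lies in $(1-\eta,1]$, then $b(x-g+1)\in[\frac14,\frac12]$, so $\kappa(1-\kappa)\ge\frac3{16}$. Also $x-g>-\frac32$. By (6), on $(-\infty,-\frac32]$,
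$$81\,\mathbb E[m_\Pi\sigma_\Pi\mid X=x]\ge\frac3{16}\int_{1-\eta}^1e^{-g}Q_{x-g}\,dg\ge\frac{3\eta}{16}Q_x.$$
- Let $x\in(-\frac34,-\frac58]$. We have $\kappa=0$ with conditional probability at least $e^{-2}$, and $(-\frac32,\zeta]\subseteq[x-\frac78,x]$. So on $(-\frac32,\zeta]$,
$$81\,\mathbb E[m_\Pi\sigma_\Pi\mid X=x]\ge\frac{e^{-2}}9Q_x\ge\frac{3\eta}{16}Q_x.$$

Both intervals for $x$ have length $1/8$. By (6), $e^{-(y-x)}Q_x\ge Q_y$ on $(-\infty,\zeta]$. Together with (9), this shows that on $(-\infty,\zeta]$,

$$M_y\le\big(e^{2\varepsilon}(1+4\eta^2)-c\eta\big)\,Q_y\le Q_y.$$

The last inequality uses $c\eta=8\eta^2$ and $e^{2\varepsilon}\le1+\eta^2$. □

### B.3 Very late signals

*Proof of Proposition 8.* Use the marks, the variable $G$ and the density $\gamma$ from Lemma 9. Let $\hat h$ be the prefix of $h$ that ends at the last marked point strictly before $x(h)$. We must make the lead $X-Z$ independent of $X$, with density

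$$f(u)=\alpha e^{-\alpha u}=e^{-3d+\alpha(d-u)},\qquad u>0.$$

Put $\eta=8/\alpha$. As $\alpha\to\infty$, we have $d\to0$ and $\eta=o(d)$. All estimates below are for sufficiently large α.

**Step 1: Inherited signals.** Let $\lambda=(1+d)(1+\eta)e^{-3d}=1-2d+o(d)$, and define

$$k(g)=\begin{cases}1,&0<g\le d-4d/\alpha,\\1-4d,&d-4d/\alpha<g\le d,\\\lambda e^{-(\alpha+7)(g-d)},&d<g\le3d,\\0,&g>3d.\end{cases}$$

With probability $k(G)$, choose the lead $G+\eta|G-d|$. This part of $\sigma_\Pi$ is $\iota_\Pi$. Let $f_1$ be its contribution to the density of the lead.

For $d<g\le3d$, the lead is $u=d+(1+\eta)(g-d)$, and

$$f_1(u)=\frac{\gamma(g)k(g)}{1+\eta}=e^{-3d-(\alpha+8)(g-d)}=f(u).$$

For $g\le d$, the lead is $u=d-(1-\eta)(d-g)$, and

$$f_1(u)=\frac{k(g)}{(1+d)(1-\eta)}\le k(g)\le f(u).$$

For the last inequality, note that $f(u)\ge e^{-3d}\ge1-4d$ throughout this range. When $k(g)=1$, we have $\alpha(d-u)\ge4d(1-\eta)\ge3d$, so $f(u)\ge1$.

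The total inherited mass is

$$\mathbb E|\iota_\Pi|=\frac{d-16d^2/\alpha}{1+d}+e^{-\alpha d}\big(1-e^{-2\alpha d(1+\eta)}\big).\tag{11}$$

**Step 2: Completing the coupling.** Let $\rho$ be the density of the image of the measure $e^{\min\{g,d\}}k(g)\,dg$ under $g\mapsto\eta|g-d|$. It is supported on $[0,2\eta d]$ and bounded by $2e^d/\eta=\alpha e^d/4$. Moreover,

$$\int\rho\le e^d(d+1/\alpha)=d+o(d)\le1-\lambda.$$

When $G>d$, the unused probability $1-k(G)$ is at least $1-\lambda$. In that case we can therefore also assign leads according to the subprobability density $\rho$. This contributes $\rho/(1+d)$ to the overall density.

On $[0,2\eta d]$ we have $f\ge\alpha e^{-16d}\ge1+\alpha e^d/4\ge f_1+\rho$. Hence $f-f_1-\rho/(1+d)$ is nonnegative everywhere. With all remaining probability, draw the lead from the normalization of this function. Since $G$ is independent of $X$, the lead is independent of $X$ and has density $f$.

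**Step 3: The inheritance condition.** Suppose there is a marked point at $x$. It is the last mark before $X=x+g$ exactly when there is a point at $x+g$, none in $(x+d,x+g)$, and none after $x+g$. The density of this event in $g$ is $e^{-(g-d)^+}e^{x+g}=e^xe^{\min\{g,d\}}$. In comparison, $x$ is itself the last point with probability $e^x$. So for every $r\ge0$,

$$\begin{aligned}\mathbb E\int r(\hat\Pi,z)\,\iota_\Pi(dz)&=\mathbb E\Big[\mathbb 1\{G>d\}\int_0^{-X}e^{\min\{g,d\}}k(g)\,r\big(\Pi,X-\eta|g-d|\big)\,dg\Big]\\&\le\mathbb E\Big[\mathbb 1\{G>d\}\int r(\Pi,X-u)\,\rho(u)\,du\Big]\\&\le\mathbb E\int r(\Pi,z)\,\sigma_\Pi(dz).\end{aligned}$$

This is (3). The claim now follows from Lemma 5, equation (11), and $e^{-\alpha d}\le1/\alpha$. □
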